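# ADAPTIVE BAYESIAN WAVELET ESTIMATION OF A GAUSSIAN LOG-SPECTRAL DENSITY: MINIMAX RATES AND THE DYNAMIC RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The log-spectral density $g$ of a zero-mean stationary Gaussian series is to be estimated from $n$ observations under squared $L^2$ loss. We assume that $g$ lies in a ball of the Besov space $B^r_{p,q}$, with $p,q\ge1$ and $r>(1/p-1/2)_+$, and that $-D\le g\le U$. The bounds $U,D\ge1$ may depend on $n$ or be infinite. For $r<1/p$ we find the exact order of the minimax risk for all $U$ and $D$. It is $n^{-2r/(2r+1)}$ until the dynamic range $e^{U+D}$ passes an explicit threshold of polynomial size. It is $(\ln n)^{2-p/(1-rp)}$ if $g$ has only a fixed upper bound, and it does not tend to zero if there is no upper bound. For $r\ge1/p$ the order is $n^{-2r/(2r+1)}$, under the condition $U=O(\ln n)$ when $r=1/p$ and $q=\infty$.

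One Bayes shrinkage rule, applied to a tapered log-periodogram, attains all of these rates that tend to zero. It needs no knowledge of the class and loses no logarithmic factor.

*Key words and phrases:* Adaptive estimation, Besov space, log-spectral density, minimax rate, spectral leakage, wavelets.

## 1. Introduction

A spectrum whose values span many orders of magnitude is usually examined on the logarithmic scale. Such spectra are also the ones most affected by leakage, the transfer of estimated power from peaks to troughs. This paper determines how much of the error caused by leakage is unavoidable.

Let $X_1,\dots,X_n$ be observations of a real, zero-mean, stationary Gaussian series with autocovariances

$$\gamma(h)=\int_{-1/2}^{1/2}f(x)e^{2\pi ihx}dx. \tag{1.1}$$

Frequency is measured in cycles, so the spectral density $f$ is an even, integrable function on the circle $\mathbb T=\mathbb R/\mathbb Z$. The target is $g=\ln f$, assumed to be in $L^2(\mathbb T)$.

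Wahba (1980) estimated $g$ by treating the log-periodogram as regression data. Wavelet versions of this approach are due to Moulin (1994) and Gao (1997). Our starting point is the Bayesian estimator BAMS-LP of Pensky, Vidakovic and De Canditiis (2007), a paper referred to below as PVD. Their Theorem 1 bounds its mean integrated squared error over a Besov ball $B^r_{p,q}(A)$ by

$$O\big(n^{-2r/(2r+1)}(\ln n)^{\alpha}\big)\quad\text{for}\quad r>r^*=\tfrac12\big(\delta+\sqrt{\delta^2+2\delta}\big),\qquad \delta=(1/p-1/2)_+ . \tag{1.2}$$

Here $\alpha=2r/(2r+1)$ if $p<2$. If $p\ge2$, then $\alpha$ is $0$ or $1/(2r+1)$, depending on the prior. The hyperparameters depend on $r$ and $p$, and no lower bound is given. The risk is computed in a working model, in which each empirical wavelet coefficient is the true one plus an error with a prescribed density.

Several results are available for the time series itself.

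- Bentkus (1985) found the minimax rates for Hölder spectral densities.
- Neumann (1996) and Comte (2001) studied nonlinear and adaptive estimation of $f$ over Besov balls.
- Bigot, Biscay Lirio, Loubes and Muñiz Alvarez (2009) obtained the adaptive Kullback-Leibler rate $(n/\ln n)^{-2r/(2r+1)}$, in probability, for $g\in B^r_{p,q}$ with $p\le2$ and $r>1/2+1/p$.
- Gao and Zhou (2016) obtained adaptive posterior contraction without a logarithmic factor for Sobolev smoothness above $3/2$.
- Golubev, Nussbaum and Zhou (2010) established asymptotic equivalence with white noise having drift $g$, on classes of smoothness above $1/2$.
- Klockmann and Krivobokova (2024) obtained optimal uniform rates on Hölder classes by smoothing on the logarithmic scale.

Those of these results that use the logarithmic scale concern classes on which $g$ is uniformly bounded. The closest work in spirit to ours is Dahlhaus (1990). He explained leakage and the benefit of tapers by studying relative errors over classes of spectra that grow with $n$.

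The range (1.2) includes values $r<1/p$, for which the ball contains unbounded functions. Our main result, Theorem 1, gives the exact order of the minimax risk for the Gaussian series throughout $(1/p-1/2)_+<r<1/p$, for every floor $-D\le-1$ and ceiling $U\ge1$ on $g$. The risk is $n^{-2r/(2r+1)}$ plus an explicit leakage term that, as far as we know, has not appeared before. Theorem 2 treats $r\ge1/p$, with a restriction on $U$ in one boundary case.

For bounded $g$, the two theorems remove the logarithm, the working model and the knowledge of $(r,p)$ from (1.2), and they lower $r^*$ to $(1/p-1/2)_+$. For $r<1/p$, Theorem 1 also shows exactly how fast the bounds on $g$ may grow before the rate $n^{-2r/(2r+1)}$ becomes unattainable by any estimator.

Section 2 constructs the estimator, Section 3 states the results, and Section 4 contains an example and comparisons. The proofs are in the Appendix.

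## 2. Bayesian Model

We specify a likelihood and a prior for the wavelet coefficients and take the posterior mean. The likelihood serves only to define the rule. All expectations refer to the true law of $X_1,\dots,X_n$.

For $x\in\mathbb T$, $|x|$ is the distance to the nearest integer. A norm without a subscript is the $L^2(\mathbb T)$ norm or the Euclidean norm.

### 2.1. Likelihood

Fix a real taper $w\in C^\infty(\mathbb R)$, supported in $[0,1]$ and not identically zero. Let $w_t$, $t=1,\dots,n$, be proportional to $w(t/n)$, with $\sum w_t^2=1$. Put $H(x)=\sum_t w_te^{2\pi itx}$. By Poisson summation, for large $n$ and every $\beta>0$,

$$|H(x)|^2\le C_\beta\, n(1+n|x|)^{-\beta}. \tag{2.1}$$

Let $x_k=k/n$, $k=0,\dots,n-1$, and let $Q_k$ be the arc of length $1/n$ centered at $x_k$. With $\gamma_E$ denoting Euler's constant, the tapered log-periodogram is the step function

$$z(x)=\ln|Y_k|^2+\gamma_E\quad(x\in Q_k),\qquad Y_k=\sum_{t=1}^n w_tX_te^{-2\pi itx_k}. \tag{2.2}$$

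To measure leakage we use two probability densities on $\mathbb T$,

$$K_n(u)=|H(u)|^2,\qquad \tilde K_n(u)=c_n^{-1}(1+n|u|)^2|H(u)|^2 .$$

The normalizing constants $c_n\ge1$ are bounded, by (2.1). Put $m_k=(K_n*f)(x_k)$ and $\tilde m_k=(\tilde K_n*f)(x_k)$, and define

$$b(x)=\ln m_k-g(x),\qquad \tilde b(x)=\ln\tilde m_k-g(x)\qquad(x\in Q_k). \tag{2.3}$$

The next lemma replaces the assumption that periodogram ordinates are independent. It requires no bounds on $f$.

**Lemma 2.1.** *There are positive constants $c_0,C_0,C_1,n_0$, depending only on $w$, with the following property. For $n\ge n_0$ and every spectral density with $g\in L^2$, one can write $z=g+\zeta+\varepsilon$, where*

$$E\|\zeta\|^2\le C_1\big(\|b\|^2+\|\tilde b\|^2+n^{-1}\big), \tag{2.4}$$

*and, for every nonrandom real function $v$ with $\|v\|_\infty\le c_0$,*

$$E\exp\Big(n\int v\varepsilon\Big)\le\exp\big(C_0n\|v\|^2\big). \tag{2.5}$$

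Let $\{1,\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be a periodized orthonormal wavelet basis, from a multiresolution analysis whose regularity exceeds the smoothness $r$ under consideration. The Meyer basis serves for all $r$ at once. Write

$$\theta_0=\int g,\qquad \theta_{jk}=\int g\psi_{jk},\qquad d_{jk}=\int z\psi_{jk}.$$

In the working likelihood the $d_{jk}$ are independent $N(\theta_{jk},\sigma^2/n)$, where $\sigma^2$ is any fixed number with

$$\sigma^2\ge10C_0 . \tag{2.6}$$

This choice depends on the taper alone.

### 2.2. Prior selection

As in PVD, the prior mixes a point mass at zero with a spread component. We give the mixing weight a prior of its own. The levels are independent, and at level $j$ we draw $\alpha_j\sim\mathrm{Beta}(1,2^j)$. Given $\alpha_j$, each $\theta_{jk}$ is nonzero with probability $\alpha_j$, independently of the others. A nonzero coefficient has the improper constant density $(2\pi\sigma^2/n)^{-1/2}$.

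The set $S$ of nonzero positions at level $j$ then has prior probability

$$\Pi_j(S)=N\int_0^1\alpha^{|S|}(1-\alpha)^{2N-|S|-1}d\alpha,\qquad N=2^j. \tag{2.7}$$

Beta hyperpriors of this kind were studied for the normal means problem by Castillo and van der Vaart (2012). Learning the weight level by level goes back at least to Johnstone and Silverman (2005).

### 2.3. Bayes rule and the estimator

Let $d_j=(d_{jk})_k$ and $\boldsymbol\theta_j=(\theta_{jk})_k$. A subscript $S$ on a vector sets the coordinates outside $S$ to zero. The posterior probabilities of the supports and the posterior means are

$$W_j(S)\propto\Pi_j(S)\exp\Big(\frac{n\|d_{j,S}\|^2}{2\sigma^2}\Big),\qquad \hat\theta_{jk}=d_{jk}\sum_{S\ni k}W_j(S). \tag{2.8}$$

No summation over subsets is needed to evaluate the rule. With $E_k=\exp\{nd_{jk}^2/(2\sigma^2)\}$ and $M(\alpha)=(1-\alpha)^{N-1}\prod_l(1-\alpha+\alpha E_l)$,

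$$\hat\theta_{jk}=d_{jk}\int_0^1\frac{\alpha E_k}{1-\alpha+\alpha E_k}M(\alpha)d\alpha\Big/\int_0^1M(\alpha)d\alpha .$$

Let $J$ be the largest integer with $2^J\le n/\ln^2n$. The estimator is

$$\hat g=\int z+\sum_{j=0}^{J-1}\sum_{k=0}^{2^j-1}\hat\theta_{jk}\psi_{jk}. \tag{2.9}$$

## 3. Minimax Convergence Rates

For $1\le p,q\le\infty$ and $A>0$, the ball $B^r_{p,q}(A)$ consists of the functions with

$$|\theta_0|+\Big\|\big(2^{j(r+1/2-1/p)}\|\boldsymbol\theta_j\|_p\big)_{j\ge0}\Big\|_{\ell^q}\le A. \tag{3.1}$$

For $U,D\in[1,\infty]$, let

$$\mathcal G=\Big\{g\in B^r_{p,q}(A):\ g\text{ even},\ \int e^g<\infty,\ -D\le g\le U\Big\}.$$

When $U=D=\infty$, this is the set of all log-spectral densities in the ball. Define

$$R(n,\tilde g,\mathcal G)=\sup_{g\in\mathcal G}E\|\tilde g-g\|^2,\qquad R^*(n,\mathcal G)=\inf_{\tilde g}R(n,\tilde g,\mathcal G),$$

where the infimum is over all estimators based on $X_1,\dots,X_n$.

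The notation $\asymp$ means that the ratio of the two sides lies between positive constants for all large $n$. These constants, the constants $c,C$ below, and the meaning of "large $n$" may depend on $r,p,q,A$, the taper, the wavelet and $\sigma$. They never depend on $U$, $D$ or $g$. In particular, $U$ and $D$ may vary with $n$.

### 3.1. Asymptotic results

For $0<r<1/p$, put

$$a=\frac1p-r,\qquad \nu=1-rp,\qquad \Phi_n(L)=n^{-rp}L^{-p}e^{\nu L}. \tag{3.2}$$

Since $1/a>p$, the function $t^{1/a}\Phi_n(U+t)$ increases strictly to infinity on $t\ge1$. Let

$$t_n=\min\{t\ge1:\ \Phi_n(U+t)\ge t^{-1/a}\}, \tag{3.3}$$

with $t_n=1$ if $U=\infty$. The leakage term is

$$\Lambda_n=\begin{cases}\Phi_n(U+D),&D<t_n,\\[2pt] t_n^{-1/a}\,\{1+\min(D-t_n,\,t_n)\}^2,&D\ge t_n.\end{cases} \tag{3.4}$$

**Theorem 1.** *Let the series be Gaussian with mean zero, and let $(1/p-1/2)_+<r<1/p$. Then, uniformly in $U,D\in[1,\infty]$,*

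$$R^*(n,\mathcal G)\asymp n^{-2r/(2r+1)}+\Lambda_n . \tag{3.5}$$

*If $t_n>1$, the estimator (2.9) satisfies $R(n,\hat g,\mathcal G)\asymp R^*(n,\mathcal G)$. If $t_n=1$, then $R^*(n,\mathcal G)\asymp1$.*

**Theorem 2.** *Let the series be Gaussian with mean zero, and let $r\ge1/p$, $r>0$. If $r=1/p$ and $q=\infty$, assume also that $U\le K\ln n$ for a fixed $K$, on which the constants may depend. Then, uniformly in the admissible $U$ and in $D\in[1,\infty]$,*

$$R(n,\hat g,\mathcal G)\asymp R^*(n,\mathcal G)\asymp n^{-2r/(2r+1)} . \tag{3.6}$$

The two corollaries are stated under the conditions of Theorem 1. They use the constants

$$\kappa_0=\frac1\nu\Big(rp-\frac{2r}{2r+1}\Big),\qquad \kappa_1=\frac{rp}{\nu}.$$

The condition $r>1/p-1/2$ gives $0<\kappa_0<\kappa_1$.

**Corollary 1.** *The relation $R^*(n,\mathcal G)=O(n^{-2r/(2r+1)})$ holds if and only if*

$$U+D\le\kappa_0\ln n+a^{-1}\ln\ln n+O(1). \tag{3.7}$$

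*If $U+D=\kappa\ln n$ for a fixed $\kappa\in(\kappa_0,\kappa_1)$, then $R^*(n,\mathcal G)$ has exact order $n^{-\nu(\kappa_1-\kappa)}(\ln n)^{-p}$ as $n\to\infty$. In both cases $\hat g$ attains the minimax order.*

**Corollary 2.** *If $U<\infty$ is fixed and $D=\infty$, then $R^*(n,\mathcal G)$ and $R(n,\hat g,\mathcal G)$ have exact order $(\ln n)^{2-1/a}$ as $n\to\infty$. If $U=\infty$, no estimator is uniformly consistent on $\mathcal G$, whatever the value of $D$.*

**Remark 1.** The proofs give (3.4) the following meaning. The Besov norm allows a trough of depth $t$ to occupy a band of width of order $t^{-1/a}$. It also allows a comb of thin peaks of height $U$, spaced about $1/n$ apart, to conceal that trough on a band of width of order $\Phi_n(U+t)$. The two widths agree at depth $t_n$, and deeper troughs can be concealed entirely.

**Remark 2.** The lower bounds remain valid if $\mathcal G$ is restricted to infinitely differentiable functions, whose autocovariances are absolutely summable. To see this, convolve the two log-spectra of Lemma 7 with a narrow, smooth, even probability density. This preserves the bounds $-D$ and $U$, and increases the Besov norm by at most a constant factor. The $L^2$ distance and the first $n$ autocovariances change arbitrarily little.

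**Remark 3.** For $r>1/p$ the ball is uniformly bounded, and the rate in Theorem 2 is the one that the literature cited in Section 1 leads one to expect. That case is included to show that the same rule works on both sides of $r=1/p$.

## 4. An Example and Comparisons

### 4.1. A Sobolev ball

Take $p=q=2$ and $r=1/4$, so that $a=1/4$, $\nu=1/2$, $\kappa_0=1/3$ and $\kappa_1=1$. Write $\rho=e^{U+D}$ for the permitted dynamic range. The corollaries give Table 4.1.

Table 4.1. Order of the minimax risk on a ball of $B^{1/4}_{2,2}$.

| Bounds on the spectrum | Minimax risk |
|---|---|
| $\rho=O(n^{1/3}\ln^4n)$ | $n^{-1/3}$ |
| $\rho=n^\kappa$, $1/3<\kappa<1$ | $n^{-(1-\kappa)/2}(\ln n)^{-2}$ |
| fixed upper bound, no lower bound | $(\ln n)^{-2}$ |
| no upper bound | $1$ |

### 4.2. Comparisons

In Gaussian white noise, the minimax rate on the whole ball is $n^{-2r/(2r+1)}$ for every $r>(1/p-1/2)_+$ (Donoho and Johnstone (1998)). PVD use this rate as their benchmark. For the Gaussian series with $r<1/p$, Corollary 1 shows that the benchmark is correct exactly under (3.7).

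Since $r^*<1/p$ for every finite $p$, the interval $r^*<r<1/p$ is not empty. On this interval, Corollary 2 shows that the bound (1.2) does not carry over to the time series for any estimator, even if $f$ is bounded above. This does not contradict the theorem of PVD, because their working model contains no leakage.

## 5. Conclusions

For Gaussian series and $r<1/p$, the difficulty of estimating a log-spectrum is governed jointly by smoothness and dynamic range, through (3.5). A smooth taper followed by one Bayes rule attains the minimax order whenever the minimax risk tends to zero.

The results concern orders of magnitude. The constant in (2.6) has not been optimized, and no simulations are reported. Non-Gaussian series are not covered, nor is the case $r=1/p$, $q=\infty$ with $U/\ln n$ unbounded.

## Appendix: Proofs

For a set, $|\cdot|$ denotes Lebesgue measure or cardinality. Put $y_-=\max(-y,0)$ and

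$$\Delta_ug(x)=g(x+u)-g(x),\qquad \varpi(g,\delta)=\sup_{|u|\le\delta}\|\Delta_ug\|.$$

We use three standard facts about regular wavelets (Meyer (1992); Härdle, Kerkyacharian, Picard and Tsybakov (1998)).

**(F1)** For $1\le u\le\infty$, $\|\sum_kv_k\psi_{jk}\|_u\le C2^{j(1/2-1/u)}\|v\|_u$.

**(F2)** For $0<r<1$, the norm in (3.1) is equivalent to $\|g\|_p$ plus the norm of $u^{-r}\|\Delta_ug\|_p$ in $L^q((0,1),du/u)$. In particular, $\|\Delta_ug\|_p\le C|u|^r$ on the ball.

**(F3)** $\sum_{j\ge J}\|\boldsymbol\theta_j\|^2\le C\varpi(g,2^{-J})^2$.

We also use the following case of Theorem 1(i) of Chen, Dafnis and Paouris (2015).

**(F4)** Let $Z_1,\dots,Z_m$ be centered, jointly Gaussian vectors. Suppose that their joint covariance matrix, which may be singular, is at most $P$ times its block diagonal part. Then, for nonnegative measurable $F_k$,

$$E\prod_kF_k(Z_k)\le\prod_k\{EF_k(Z_k)^P\}^{1/P}.$$

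**Proof of Lemma 2.1.** In this proof the constants depend only on $w$. Put $H_k(u)=H(u-x_k)$ and $\tilde H_k(u)=(1+n|u-x_k|)|H_k(u)|$. Then

$$EY_k\bar Y_l=\int fH_k\bar H_l,\qquad E|Y_k|^2=m_k,\qquad \int f\tilde H_k^2=c_n\tilde m_k .$$

We have $\bar Y_k=Y_{-k}$, $\tilde m_{-k}=\tilde m_k$, and $1+n|2x_k|\le(1+n|u-x_k|)(1+n|u+x_k|)$. The Cauchy-Schwarz inequality therefore gives

$$\varrho_k:=\frac{|EY_k^2|}{m_k}\le\frac{c_n\tilde m_k/m_k}{1+n|2x_k|}. \tag{A.1}$$

Call $k$ *good* if $\tilde m_k\le em_k$ and $n|2x_k|\ge2ec_n$, and *bad* otherwise. If the first condition fails, then $\tilde b-b>1$ on $Q_k$. The second fails for a bounded number of $k$. Hence

$$n^{-1}\#\{\text{bad }k\}\le\|\tilde b-b\|^2+C/n. \tag{A.2}$$

By (A.1), $\varrho_k\le1/2$ for good $k$, and $\sum_{k\text{ good}}\varrho_k^2\le C$.

The covariance matrix of $(\mathrm{Re}\,Y_k,\mathrm{Im}\,Y_k)$ has eigenvalues $m_k(1\pm\varrho_k)/2$. In polar coordinates,

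$$e_k:=\ln\frac{|Y_k|^2}{m_k}+\gamma_E\ \overset d=\ \ln\mathcal E+\gamma_E+\ln(1+\varrho_k\cos\Theta),$$

where $\mathcal E$ is standard exponential and $\Theta$ is an independent uniform angle. Since $(1+\cos\Theta)/2\le1+\varrho_k\cos\Theta\le2$, we have $Ee_k^2\le C$ for every $k$. For good $k$ we also have $|Ee_k|\le\varrho_k^2$ and $Ee^{|e_k|/2}\le C$. Consequently,

$$E\exp\{t(e_k-Ee_k)\}\le e^{Ct^2},\qquad|t|\le1/4,\quad k\text{ good}. \tag{A.3}$$

On $Q_k$, set $\varepsilon=e_k-Ee_k$ if $k$ is good and $\varepsilon=0$ if $k$ is bad. Then $\zeta=z-g-\varepsilon$ equals $b+Ee_k$ on good arcs and $b+e_k$ on bad arcs. The preceding bounds give (2.4).

Every real linear form in the good vectors $(\mathrm{Re}\,Y_k,\mathrm{Im}\,Y_k)$ can be written as $\mathrm{Re}\sum\beta_kY_k/\sqrt{m_k}$ with complex $\beta_k$. Since $\sum_k(1+n|u-x_k|)^{-2}\le4$, the Cauchy-Schwarz inequality bounds its variance by

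$$\int f\Big|\sum\frac{\beta_kH_k}{\sqrt{m_k}}\Big|^2\le4\sum\frac{|\beta_k|^2}{m_k}\int f\tilde H_k^2\le4ec_n\sum|\beta_k|^2 .$$

The $k$th summand of the form has variance at least $|\beta_k|^2/4$. Thus (F4) applies with $P=16e\sup_nc_n$.

Finally, $n\int v\varepsilon=\sum_{k\text{ good}}v_k(e_k-Ee_k)$, where $v_k=n\int_{Q_k}v$ and $\sum v_k^2\le n\|v\|^2$. So (F4) and (A.3) give (2.5) with $c_0=1/(4P)$. ∎

Lemmas 1 and 2 bound the risk of $\hat g$ in terms of $b$ and $\tilde b$. Lemmas 3 to 5 bound these two functions. Lemmas 6 and 7 give the lower bounds.

**Lemma 1.** *Let $\xi_{jk}=\sqrt n\int\varepsilon\psi_{jk}$, $\mu=1/(8C_0)$, and*

$$\Psi_j=\ln\sum_S\Pi_j(S)\exp\big(\mu\|\xi_{j,S}\|^2\big).$$

*For large $n$ and all $j<J$, $E\xi_{jk}^4\le C$ and $E\Psi_j\le C$.*

**Proof of Lemma 1.** Apply (2.5) to $v=n^{-1/2}\sum_kt_k\psi_{jk}$. By (F1) and $2^j\le n/\ln^2n$,

$$Ee^{\langle t,\xi_j\rangle}\le e^{C_0\|t\|^2}\qquad\text{if }\|t\|_\infty\le c\ln n. \tag{A.4}$$

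This gives the moment bound. Let $y=(\ln n)^{3/4}$ and $\Omega=\{\max_k|\xi_{jk}|\le y\}$. Chernoff's bound gives $P(\Omega^c)\le2n\exp\{-y^2/(4C_0)\}$. Since $0\le\Psi_j\le\mu\|\xi_j\|^2$, we get $E\Psi_j1_{\Omega^c}\le CnP(\Omega^c)^{1/2}\le C$.

Let $Z$ be standard normal and $B=2\sqrt{2\mu}\,y$, so that $B\ge4$ for large $n$. For $|x|\le y$,

$$E\big[e^{\sqrt{2\mu}Zx};\,|Z|\le B\big]=e^{\mu x^2}P\big(|Z+\sqrt{2\mu}\,x|\le B\big)\ge0.95\,e^{\mu x^2}.$$

Use this at $x=\xi_{jk}$, $k\in S$, with independent copies of $Z$ that are independent of the data. Since $\sqrt{2\mu}B\le c\ln n$ for large $n$, (A.4) applies conditionally on these copies. It gives

$$E\big[e^{\mu\|\xi_{j,S}\|^2};\Omega\big]\le\big(0.95^{-1}Ee^{2\mu C_0Z^2}\big)^{|S|}=(\sqrt2/0.95)^{|S|}\le(3/2)^{|S|}.$$

With $N=2^j$ we have $P(N\alpha_j>u)\le e^{-u}$. Hence

$$\sum_S\Pi_j(S)(3/2)^{|S|}=E(1+\alpha_j/2)^N\le Ee^{N\alpha_j/2}\le2 .$$

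Therefore $E\Psi_j1_\Omega\le E[e^{\Psi_j};\Omega]\le2$. ∎

**Lemma 2.** *Let $r>(1/p-1/2)_+$. For large $n$ and every log-spectral density $g\in B^r_{p,q}(A)$,*

$$E\|\hat g-g\|^2\le C\big\{n^{-2r/(2r+1)}+\varpi(g,2^{-J})^2+\|b\|^2+\|\tilde b\|^2\big\}.$$

**Proof of Lemma 2.** We use the entropy argument for exponential weights, as in Leung and Barron (2006), in a form that holds for each realization. Fix $j<J$ and drop it from the notation. Write $\sqrt n\,d_j=y=\vartheta+\xi$, where $\vartheta_k=\sqrt n\int(g+\zeta)\psi_{jk}$. Put $\lambda=2\sigma^2$ and fix a nonrandom set $T$. For every $S$,

$$\|y_S-\vartheta\|^2\le\|\xi_S\|^2+\|\vartheta_{T^c}\|^2+2\|\xi_T\|^2+2\|y_{T\setminus S}\|^2 .$$

Also,

$$\|y_{T\setminus S}\|^2=\|y_T\|^2-\|y_S\|^2+\|y_{S\setminus T}\|^2,\qquad \|y_{S\setminus T}\|^2\le2\|\vartheta_{T^c}\|^2+2\|\xi_S\|^2 .$$

Hence

$$\|y_S-\vartheta\|^2\le5\|\vartheta_{T^c}\|^2+2\|\xi_T\|^2+5\|\xi_S\|^2+2(\|y_T\|^2-\|y_S\|^2). \tag{A.5}$$

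Let $\mathcal K=\sum_SW(S)\ln\{W(S)/\Pi(S)\}$. By (2.8),

$$\sum_SW(S)\|y_S\|^2-\lambda\mathcal K=\lambda\ln\sum_S\Pi(S)e^{\|y_S\|^2/\lambda}\ge\|y_T\|^2+\lambda\ln\Pi(T).$$

Jensen's inequality gives $\mu\sum_SW(S)\|\xi_S\|^2\le\mathcal K+\Psi$, and (2.6) gives $5\le2\lambda\mu$. Average (A.5) with the weights $W(S)$ and use convexity. The terms in $\mathcal K$ cancel, and

$$\|\sqrt n\,\hat{\boldsymbol\theta}_j-\vartheta\|^2\le5\|\vartheta_{T^c}\|^2+2\|\xi_T\|^2-2\lambda\ln\Pi(T)+2\lambda\Psi. \tag{A.6}$$

By (2.7), with $s=|T|$,

$$\Pi(T)=\frac{N\,s!\,(2N-s-1)!}{(2N)!}\ge\frac12\Big(\frac{s}{2eN}\Big)^s .$$

Take expectations in (A.6), apply Lemma 1, and sum over $j<J$ with sets $T_j$. The coefficients of $\zeta$ contribute at most $CE\|\zeta\|^2$, by Bessel's inequality. For the constant term in (2.9), (2.5) gives $E(\int\varepsilon)^2\le C/n$. With (F3) for the levels $j\ge J$, we obtain

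$$E\|\hat g-g\|^2\le C\sum_{j<J}\Big\{\|\boldsymbol\theta_{j,T_j^c}\|^2+\frac{|T_j|}{n}\ln\frac{e2^j}{|T_j|}\Big\}+C\Big\{\frac{\ln n}n+E\|\zeta\|^2+\varpi(g,2^{-J})^2\Big\}, \tag{A.7}$$

where the logarithmic term in the sum is zero if $T_j$ is empty.

The sets are chosen as in Birgé and Massart (2000). Let $p^*=\min(p,2)$ and $r_0=r+1/2-1/p^*>0$, so that $\|\boldsymbol\theta_j\|_{p^*}\le A2^{-jr_0}$. Take $j_0$ with $2^{j_0}\asymp n^{1/(2r+1)}$. For $j\le j_0$, let $T_j$ contain all positions. For $j=j_0+i$, $i\ge1$, let it contain the positions of the $\lfloor2^{j_0}i^{-3}\rfloor$ largest $|\theta_{jk}|$. At these levels,

$$\|\boldsymbol\theta_{j,T_j^c}\|^2\le(|T_j|+1)^{1-2/p^*}\|\boldsymbol\theta_j\|_{p^*}^2\le A^22^{-2j_0r}\,i^32^{-2ir_0},\qquad |T_j|\ln\frac{e2^j}{|T_j|}\le\frac{C2^{j_0}}{i^2}.$$

The sum in (A.7) is therefore $O(n^{-2r/(2r+1)})$. Now apply (2.4). ∎

The next lemma limits the set of frequencies that can have a peak of given height and relative width nearby.

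**Lemma 3.** *Let $0<r<1/p$ and $g\in B^r_{p,\infty}(A)$. For each $x$, let $K(x,\cdot)$ be a probability density on $[-1/2,1/2]$ such that $K(x,u)\le C_\beta n(1+n|u|)^{-\beta}$ for every $\beta>0$. Put*

$$\mu_x(y)=\int K(x,u)1\{\Delta_ug(x)>y\}du .$$

*Then, for all $y,s>0$,*

$$|\{x:\mu_x(y)>s\}|\le Cn^{-rp}y^{-p}s^{-\nu}. \tag{A.8}$$

**Proof of Lemma 3.** Regard $g$ as a periodic function on $\mathbb R$. For $R>0$, let $\mu^R_x(y)$ be the proportion of $u\in[-R,R]$ with $\Delta_ug(x)>y$. We first show that

$$|\{x\in\mathbb T:\mu^R_x(y)>s\}|\le CR^{rp}y^{-p}s^{-\nu}. \tag{A.9}$$

The set is empty if $s\ge1$, so assume $s<1$. Let $G_\delta(x)=\delta^{-1}\int_0^\delta g(x+v)dv$. Then

$$G_{2\delta}(x)-G_\delta(x)=\frac1{2\delta}\int_x^{x+\delta}\Delta_\delta g,\qquad G_R'=\frac{\Delta_Rg}{R}.$$

For $\delta\le R$, the first identity gives

$$\sup_{|u|\le R}|(G_{2\delta}-G_\delta)(x+u)|^p\le\frac1\delta\int_{x-R}^{x+2R}|\Delta_\delta g|^p .$$

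By (F2), the integral of the right side over $x\in\mathbb T$ is at most $CR\delta^{rp-1}$. The second identity shows that $\sup_{|u|\le R}|\Delta_uG_R|$ has $L^p$ norm at most $CR^r$.

Choose $\eta\in(sR/2,sR]$ such that $R/\eta$ is a power of two. Put

$$V_1(x)=\sup_{|u|\le R}|\Delta_uG_\eta(x)|,\qquad V_2=|g-G_\eta| .$$

Telescoping over $\delta=\eta,2\eta,\dots,R/2$ gives $\|V_1\|_p\le CR^{1/p}\eta^{-a}$. Also $\|V_2\|_p\le C\eta^r$. Thus

$$\|V_1\|_p^p\le CR^{rp}s^{-\nu},\qquad \|V_2\|_p^p\le CR^{rp}s^{rp}.$$

If $\mu_x^R(y)>s$, at least one of the following holds:

- $V_1(x)>y/3$;
- $V_2(x)>y/3$;
- $V_2(x+u)>y/3$ for a proportion of $u\in[-R,R]$ that exceeds $s$.

By Markov's inequality and Fubini's theorem, the total measure of these three sets is at most

$$(3/y)^p\big(\|V_1\|_p^p+\|V_2\|_p^p+s^{-1}\|V_2\|_p^p\big).$$

This proves (A.9).

Now put $R_i=2^i/n$. The bound on $K$ gives $\mu_x(y)\le C\sum_{i\ge0}2^{-i(\beta-1)}\mu_x^{R_i}(y)$. So $\mu_x(y)>s$ implies $\mu_x^{R_i}(y)>cs2^{i(\beta-2)}$ for some $i$. Choose $\beta$ with $(\beta-2)\nu>rp$ and sum (A.9) over $i$. ∎

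**Lemma 4.** *Let $0<r<1/p$, and let $g\in B^r_{p,\infty}(A)$ be a log-spectral density. For all finite $U,t\ge1$,*

$$\|b\|^2+\|\tilde b\|^2\le C\big\{\varpi(g,1/n)^2+\Phi_n(U+t)+\|(g+t)_-\|^2+\tau^2\big\},\qquad \tau=ne^t\int(f-e^U)_+ .$$

**Proof of Lemma 4.** For $x\in Q_k$, put $K(x,u)=K_n(x+u-x_k)$. By (2.1), this kernel satisfies the condition of Lemma 3, and

$$e^{b(x)}=\int K(x,u)e^{\Delta_ug(x)}du .$$

The same statements hold for $\tilde b$ with $\tilde K_n$, so it suffices to treat $b$.

Let $V(x)=\int K(x,u)|\Delta_ug(x)|du$. Since $\|\Delta_ug\|\le(1+n|u|)\varpi(g,1/n)$, we have $\|V\|\le C\varpi(g,1/n)$. Jensen's inequality gives $b\ge-V$.

For an upper bound, start from

$$e^{b(x)}\le1+\int_0^\infty e^y\mu_x(y)dy .$$

Put $L=U+t\ge2$, $h=(g(x)+t)_-$ and $F(x)=\int_1^Le^y\mu_x(y)dy$. We bound the other three parts of the integral.

The part over $[0,1]$ is at most $eV(x)$. Since $\mu_x$ is nonincreasing, $F(x)\ge e^L\mu_x(L)/2$, and so the part over $[L,L+h]$ is at most $2e^hF(x)$. Since $g(x)+h\ge-t$, the part over $[L+h,\infty)$ is

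$$e^{-g(x)}\int K(x,u)\big(f(x+u)-e^{L+h+g(x)}\big)_+du\le Cne^{h+t}\int(f-e^U)_+=Ce^h\tau .$$

Thus $e^b\le e^h(1+eV+3F+C\tau)$. Together with $b\ge-V$, this gives

$$|b|\le(g+t)_-+eV+3\ln(1+F)+C\tau. \tag{A.10}$$

It remains to bound $\ln(1+F)$. We have $F(x)\le\sum_{1\le l\le L}e^{l+1}\mu_x(l)$ and $\sum_{1\le l\le L}(1+L-l)^{-2}<2$, where $l$ runs over integers. Hence $F(x)>v$ implies

$$\mu_x(l)>\frac{v\,e^{-l-1}}{2(1+L-l)^2}\qquad\text{for some }l .$$

By Lemma 3 and the inequality $L/l\le1+L-l$,

$$|\{F>v\}|\le Cn^{-rp}v^{-\nu}\sum_{1\le l\le L}l^{-p}e^{\nu l}(1+L-l)^{2\nu}\le C\Phi_n(L)v^{-\nu}.$$

Since $0<\nu<1$,

$$\int\ln^2(1+F)\le C\Phi_n(L)\int_0^\infty\frac{\ln(1+v)}{1+v}v^{-\nu}dv\le C\Phi_n(L).$$

The lemma now follows from (A.10). ∎

**Lemma 5.** *Let $p<\infty$, $r>0$, $g\in B^r_{p,q}(A)$ and $y\ge1$.*

(i) *If $r<1/p$, then $|\{|g|>y\}|\le Cy^{-1/a}$.*

(ii) *If $r\ge1/p$, then $|\{|g|>y\}|\le Ce^{-cy}$. If in addition $r>1/p$ or $q<\infty$, this holds with $c=4$.*

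**Proof of Lemma 5.** These are forms of the classical Besov embeddings. It suffices to consider large $y$. Let $g_j=\sum_k\theta_{jk}\psi_{jk}$. By (F1),

$$\|g_j\|_p\le C2^{-jr}\epsilon_j,\qquad\|g_j\|_\infty\le C2^{j(1/p-r)}\epsilon_j,\qquad\text{where }\|(\epsilon_j)\|_{\ell^q}\le1 .$$

Whenever $|\theta_0|+\sum_{j<i}\|g_j\|_\infty\le y/2$, Markov's inequality gives $|\{|g|>y\}|\le Cy^{-p}2^{-irp}$.

In case (i) we may take $2^{ia}$ of order $y$, and $p+rp/a=1/a$. In case (ii) we may take $i$ of order $y$. If $r>1/p$ or $q<\infty$, then $\sum_{j<i}\|g_j\|_\infty=o(i)$ uniformly on the ball, so we may take $i=\lceil4y/(rp\ln2)\rceil$. ∎

For the lower bounds we need a test of closeness. Let $P_0,P_1$ be the laws of the sample under spectral densities $f_0,f_1$, with autocovariances $\gamma_0,\gamma_1$ and covariance matrices $\Sigma_0,\Sigma_1$. Suppose that $\inf f_1>0$. Then

$$n\sum_{|h|<n}\{\gamma_0(h)-\gamma_1(h)\}^2\le\tfrac14(\inf f_1)^2\quad\Longrightarrow\quad \mathrm{TV}(P_0,P_1)\le\tfrac14, \tag{A.11}$$

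where TV is the total variation distance. Indeed, the eigenvalues of $\Sigma_1$ are at least $\inf f_1$. So the eigenvalues $\lambda_i$ of $\Sigma_1^{-1/2}(\Sigma_0-\Sigma_1)\Sigma_1^{-1/2}$ satisfy $\sum\lambda_i^2\le1/4$. The Kullback-Leibler divergence is $\frac12\sum\{\lambda_i-\ln(1+\lambda_i)\}\le1/8$, and Pinsker's inequality gives (A.11).

**Lemma 6.** *For $r>0$ and all $U,D\in[1,\infty]$, $R^*(n,\mathcal G)\ge cn^{-2r/(2r+1)}$.*

**Proof of Lemma 6.** This is the usual hypercube argument. Take a nonzero $\phi\in C^\infty$ supported in $(0,1)$, and let $N=\lceil n^{1/(2r+1)}\rceil$. For $\omega\in\{0,1\}^N$, put

$$g_\omega(x)=c_1N^{-r}\sum_{l=0}^{N-1}\omega_l\,\phi(2N|x|-l).$$

These functions are even. Their derivatives of order $k\ge0$ are $O(c_1N^{k-r})$, so their Besov norms are $O(c_1)$. For small $c_1$ they lie in $\mathcal G$ and satisfy $|g_\omega|\le1$.

Neighboring vertices have squared $L^2$ distance of order $c_1^2/n$, and so do their spectral densities. By Parseval's identity, (A.11) applies to them if $c_1$ is small. Assouad's lemma (Tsybakov (2009, Theorem 2.12)) gives $R^*\ge cN/n$. ∎

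It is well known that finitely many autocovariances say little about the fine structure of a spectrum; see Pötscher (2002) and Karlsson and Georgiou (2013). The next lemma quantifies this under a Besov constraint on the logarithm.

**Lemma 7.** *Let $0<r<1/p$ and $U<\infty$. For finite $y,\ell$ with $1\le y\le\ell\le D$, put*

$$W=\min\big\{\ell^{-1/a},\ n^{-rp}(U+\ell)^{-p}e^{\nu(U+\ell-y)}\big\}.$$

*There are constants $c,C$, not depending on $y$ or $\ell$, such that $R^*(n,\mathcal G)\ge cy^2W$ whenever $W\ge C/n$.*

**Proof of Lemma 7.** Let $m=3n$ and $N=\lfloor c_1mW\rfloor$, where $c_1\in(0,1)$ is chosen below. If $W\ge1/(c_1n)$, then $c_1W/2\le N/m\le c_1W$.

Let $I$ be the interval of length $N/m$ centered at zero, divided into $N$ cells of length $1/m$. Define $s\in(0,1)$ by

$$(1-s)e^{-\ell}+se^U=e^{y-\ell},\qquad\text{so that}\quad s\le e^{y-\ell-U}\le e^{-1}. \tag{A.12}$$

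Let $I'$ be the union of the $N$ intervals of length $s/m$ centered in the cells. Put

$$g^{(0)}=-\ell\,1_I+(U+\ell)1_{I'},\qquad g^{(1)}=(y-\ell)1_I .$$

Both functions are even and take values in $[-D,U]$. Moreover,

$$\|g^{(0)}-g^{(1)}\|^2\ge(1-s)y^2N/m\ge c_1y^2W/4 . \tag{A.13}$$

*Besov norms.* If a set $B$ is a union of $k$ intervals of length $\eta$, then $\|\Delta_u1_B\|_p^p\le2k\min(|u|,\eta)$. Since $0<r<1/p$, (F2) shows that $1_B$ has Besov norm at most $Ck^{1/p}\eta^a$. So the norms of $g^{(0)}$ and $g^{(1)}$ are at most

$$C\ell(c_1W)^a+C(U+\ell)\big(c_1Wm^{rp}s^\nu\big)^{1/p}\le C\big(c_1^a+c_1^{1/p}\big),$$

by (A.12) and the definition of $W$. Choose $c_1$ to make this at most $A$. Then both functions belong to $\mathcal G$.

*Autocovariances.* Let $f_i=\exp g^{(i)}$, and let $u_1,\dots,u_N$ be the centers of the cells. Then $f_0-f_1=\sum_l\chi(\cdot-u_l)$, where $\chi$ is even and supported in $[-1/(2m),1/(2m)]$. By (A.12), $\int\chi=0$ and $\int|\chi|\le2e^{y-\ell}/m$. In particular $\gamma_0(0)=\gamma_1(0)$. For $0<|h|<n$,

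$$\Big|\int\chi(x)e^{2\pi ihx}dx\Big|=\Big|\int\chi(x)\{\cos(2\pi hx)-1\}dx\Big|\le\frac{\pi^2h^2e^{y-\ell}}{m^3},$$

$$\Big|\sum_le^{2\pi ihu_l}\Big|\le\frac1{|\sin(\pi h/m)|}\le\frac m{2|h|}.$$

Hence $|\gamma_0(h)-\gamma_1(h)|\le\pi^2|h|e^{y-\ell}/(2m^2)$, and

$$n\sum_{|h|<n}\{\gamma_0(h)-\gamma_1(h)\}^2\le\frac{\pi^4}{6\cdot81}e^{2(y-\ell)}<\frac14(\inf f_1)^2 .$$

By (A.11), $\mathrm{TV}(P_0,P_1)\le1/4$. The two-point bound

$$R^*(n,\mathcal G)\ge\tfrac14\|g^{(0)}-g^{(1)}\|^2\{1-\mathrm{TV}(P_0,P_1)\}$$

and (A.13) finish the proof. ∎

**Proof of Theorem 1.** There is a constant $C_2$ such that $\Phi_n(L)>1$ for all $L\ge C_2\ln n$. Hence $t_n\le C_2\ln n$ for every $U$.

*Lower bound.* By Lemma 6, it suffices to show that $R^*\ge c\Lambda_n$. If $U=\infty$, replace it by a finite value so large that $t_n=1$. This makes $\mathcal G$ smaller and leaves $\Lambda_n$ unchanged.

If $D<t_n$, use Lemma 7 with $y=1$ and $\ell=D$. Since $\Phi_n(U+D)<D^{-1/a}$, we have $W\ge\Lambda_n/e$. The lemma gives the claim unless $W<C/n$, and in that case Lemma 6 gives it.

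If $D\ge t_n$, take

$$y=1+\min(D-t_n,t_n),\qquad \ell=t_n+y-1 .$$

Then $y\le\ell\le\min(D,2t_n)$. By (3.3),

$$W\ge\min\big\{(2t_n)^{-1/a},\ 2^{-p}e^{-1}\Phi_n(U+t_n)\big\}\ge ct_n^{-1/a}.$$

This exceeds $C/n$ for large $n$, so Lemma 7 gives $R^*\ge c\Lambda_n$.

*Upper bound when $t_n=1$.* Here $1\le\Lambda_n\le4$. The ball is bounded in $L^2$, so the zero estimator has bounded risk.

*Upper bound when $t_n>1$.* Here $U<\infty$, and $\Phi_n(U+t_n)=t_n^{-1/a}$. Use Lemma 4 with $t=\min(D,t_n)$. Since $g\le U$, we have $\tau=0$. Also $\Phi_n(U+t)\le\min(1,\Lambda_n)$, and so $U+t\le C_2\ln n$.

If $t=D$, then $(g+t)_-=0$. Otherwise $t=t_n$, and Lemma 5(i) together with $1/a>2$ gives

$$\|(g+t)_-\|^2\le C\int_t^D(y-t)y^{-1/a}dy\le Ct^{-1/a}\min(D-t,t)^2\le C\Lambda_n . \tag{A.14}$$

Put $\delta=2^{-J}$, so that $1/n\le\delta\le2\ln^2n/n$. Lemmas 2 and 4 now give

$$E\|\hat g-g\|^2\le C\{n^{-2r/(2r+1)}+\Lambda_n+\varpi(g,\delta)^2\}.$$

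If $p\ge2$, then $\varpi(g,\delta)^2\le C\delta^{2r}=o(n^{-2r/(2r+1)})$.

If $p<2$, write $g=\max(g,-t)-(g+t)_-$. The increments of $\max(g,-t)$ are bounded in absolute value both by those of $g$ and by $U+t$. By (F2) and (A.14),

$$\varpi(g,\delta)^2\le C(U+t)^{2-p}\delta^{rp}+8\|(g+t)_-\|^2\le C\delta^{rp}\ln n+C\Lambda_n .$$

The condition $r>1/p-1/2$ is equivalent to $rp>2r/(2r+1)$. So the first term on the right is $o(n^{-2r/(2r+1)})$, which completes the proof. ∎

**Proof of Theorem 2.** The lower bound is Lemma 6. For the upper bound we may assume $p<\infty$, because $B^r_{\infty,q}(A)\subset B^r_{p',q}(A)$ for any finite $p'>\max(1,1/r)$.

By (3.1), $\|\boldsymbol\theta_j\|\le A2^{-j\min(r,1/2)}$. Hence (F2) gives

$$\varpi(g,2^{-J})^2\le C2^{-J\min(2r,1)}=o(n^{-2r/(2r+1)}).$$

Let $t=K'\ln n$ with $K'\ge1$. By Lemma 5(ii), we can fix $K'$ so large that $\|(g+t)_-\|^2\le C/n$. If $r=1/p$ and $q=\infty$, we also require $K'\ge K$. Next choose $r'\in(0,1/p)$ so close to $1/p$ that

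$$r'p-2K'(1-r'p)\ge2r/(2r+1).$$

The ball is contained in $B^{r'}_{p,\infty}(A)$. Apply Lemma 4 with smoothness $r'$, and with its two parameters $U$ and $t$ both equal to $K'\ln n$. The term $\Phi_n$ is then at most $n^{-2r/(2r+1)}$.

If $r=1/p$ and $q=\infty$, then $\tau=0$. Otherwise Lemma 5(ii) gives

$$\tau=ne^t\int_t^\infty e^y|\{g>y\}|dy\le Cne^{-2t}\le C/n .$$

Thus $\|b\|^2+\|\tilde b\|^2\le Cn^{-2r/(2r+1)}$, and Lemma 2 gives (3.6). ∎

**Proof of Corollary 1.** If $D\ge t_n$, then $\Lambda_n\ge(C_2\ln n)^{-1/a}$. So the rate $n^{-2r/(2r+1)}$ requires that $D<t_n$ for large $n$, and that $\Phi_n(U+D)=O(n^{-2r/(2r+1)})$. With $L=U+D$, the last relation reads

$$L-a^{-1}\ln L\le\kappa_0\ln n+O(1),$$

which is equivalent to (3.7).

Conversely, suppose that (3.7) holds, or that $U+D=\kappa\ln n$ with $\kappa<\kappa_1$. Then $D=O(\ln n)$ and $\Phi_n(U+D)=O(n^{-\epsilon})$ for some $\epsilon>0$. Hence $\Phi_n(U+D)<D^{-1/a}$ for large $n$. It follows that $t_n>D\ge1$ and $\Lambda_n=\Phi_n(U+D)$. Theorem 1 gives both assertions. ∎

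**Proof of Corollary 2.** For fixed $U$, (3.3) gives $t_n/\ln n\to\kappa_1$. With $D=\infty$, the term $\Lambda_n=t_n^{-1/a}(1+t_n)^2$ has order $(\ln n)^{2-1/a}$. If $U=\infty$, then $t_n=1$. Both assertions follow from Theorem 1. ∎
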